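# The Price of Properness in Rate-Preserving Reductions for Blackwell Approachability

Claude

*Autonomous unpublished manuscript*

## Abstract

Dann et al. (2024) introduced improper $\phi$-regret minimization, where a transformation may send actions outside the action set, as a target for rate-preserving reductions from Blackwell approachability. They asked whether proper $\phi$-regret would serve equally well, and showed that it does not if the reduction must be an exact linear equivalence. This leaves open reductions that are nonlinear, raise the dimension, or lose a constant factor.

We prove a lower bound against all of these at once, for targets whose loss set contains a neighborhood of the origin. We construct an improper instance with action set $\Delta_d$ and loss set $[-1,1]^d$ that admits regret $34\sqrt T$, while every such proper instance that it reduces to has optimal regret $\Omega(\sqrt{dT})$ as $T\to\infty$. The reduction may use the whole history and unlimited computation, and the target may have any finite dimension. We ask only that the regret to each transformation be charged to a corresponding transformation of the target. The classical reduction of Abernethy et al. (2011) matches this bound up to a constant. For general convex action sets, the loss is unbounded already in dimension three.

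## 1 Introduction

Blackwell's approachability theorem (Blackwell, 1956) tells a player in a repeated game with vector payoffs when the average payoff can be steered into a given convex set. Regret minimization asks a learner to do nearly as well as every member of a class of benchmarks. Abernethy et al. (2011) gave reductions between the two problems in both directions, and these have become a standard way to design algorithms for either one.

Dann et al. (2024) observed that the reduction from approachability can produce a regret instance whose optimal rate is far worse than the original one. To repair this, they enlarged the class of targets. In $\phi$-regret minimization, a learner who plays $p_1,\dots,p_T\in\mathcal P$ competes with the sequences $\phi(p_1),\dots,\phi(p_T)$, for $\phi$ in a set $\Phi$ of affine maps. Classically each $\phi$ is *proper*: it maps $\mathcal P$ into itself. Dann et al. allow *improper* maps, which need only have a fixed point in $\mathcal P$.

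They then asked whether this enlargement is needed, and exhibited improper instances that are not *linearly equivalent* to proper ones. After their simplifications, a linear equivalence is a single invertible matrix acting on the losses. The reduction of Abernethy et al. is not of this kind, since it changes the dimension, chooses actions nonlinearly, and builds losses that depend on the action played. The failure of an exact equivalence also says nothing about how much rate is lost. In this paper we ask how well one can do with far more general reductions.

### 1.1 Our results

We study *online reductions* (Section 2.2). Such a reduction sits between the adversary of an instance $\mathcal I$ and an algorithm for a target $\mathcal I'$, and translates actions and losses in any way it likes. It must assign to each transformation $\phi$ of $\mathcal I$ a transformation $\phi'$ of $\mathcal I'$, so that the regret to $\phi$ is at most the regret to $\phi'$ plus $o(\sqrt T)$.

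Call an instance *two-sided* if its loss set contains a neighborhood of the origin, as the unit ball of any norm does. This is the condition $\operatorname{cone}(\mathcal L)=\mathbb R^d$ under which fixed points characterize sublinear regret (Dann et al., 2024, Theorem 1). Write $\mathsf{Rate}(\mathcal I)$ for the coefficient of $\sqrt T$ in the optimal regret. We prove the following.

- **A polynomial gap on the simplex** (Theorem 2). For $d=4n+1$, there is an improper instance with $\mathcal P=\Delta_d$, $\mathcal L=[-1,1]^d$ and a polytope $\Phi$ whose rate is at most $34$. Every two-sided proper instance that it reduces to has rate at least $\sqrt n/11$. The classical reduction to external regret achieves $9\sqrt n$, so on this instance no such reduction improves on it by more than a constant factor.
- **An unbounded gap in dimension three** (Theorem 3). For every $\eta\in(0,1)$, there is an improper instance in $\mathbb R^3$, with $\Phi$ a line segment, whose rate is at most $12\eta$. Every two-sided proper instance that it reduces to has rate at least $1/34$.

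Both source instances are themselves two-sided, and both are approachability instances. Within the two-sided setting, then, improper targets cannot be replaced by proper ones, even approximately. Some condition on the target's losses is necessary: Appendix A shows that a loss set with empty interior can conceal an improper instance inside a proper one.

### 1.2 An illustration of the obstruction

The transformations in Theorem 2 are indexed by $w=(x,a)\in[-3,3]^n\times[-3,3]^n$. Divide this cube into $n$ regions according to which of the numbers $q_i(w)=x_i^2+a_i$ is largest. We arrange that a learner who plays the fixed point of $\phi_w$, with $w$ in region $i$, is exposed to significant noise only along the coordinate $x_i$. The function $\max_i q_i$ is curved along that very coordinate and has constant range. Using it as a regularizer gives a constant rate.

All $n$ regions meet along the curved surface $\{a_i=-x_i^2\text{ for all }i\}$. The fixed points jump there, and the learner may choose which noise to face.

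Such jumps cannot occur at strictly positive mixtures of proper maps. In a proper target, every fixed point above the surface is a limit of fixed points from each of the $n$ regions, so it inherits all $n$ kinds of noise. A regularizer that absorbs all of them along the surface needs range $\Omega(n)$, which gives rate $\Omega(\sqrt n)$. Sections 3 and 4 turn this picture into a proof that covers every algorithm for the target.

### 1.3 Prior work

**Reductions for approachability.** The closest work is Dann et al. (2024), whose question we address and whose terminology we follow. They prove that one particular reduction loses an unbounded factor, and that certain instances have no linear equivalence to a proper one. Shimkin (2016), Kwon (2021) and Dann et al. (2023) adapt the classical reduction to other geometries. Lee et al. (2026) give reductions between approachability and gradient equilibrium that preserve the order of an oracle's error bound. We know of no earlier lower bound on the ratio of optimal rates that covers nonlinear reductions to proper $\phi$-regret.

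**$\Phi$-regret.** The standard algorithms play a fixed point of a learned transformation (Blum and Mansour, 2007; Gordon et al., 2008). Recent alternatives use response-based approachability (Anagnostides et al., 2026) or multicalibration (Farina and Perdomo, 2026). Fishelson and Mohri (2026) relate Blackwell's response condition to the fixed-point condition for possibly improper maps.

**Techniques.** Extracting a regularizer from the existence of a good algorithm goes back at least to Srebro et al. (2011). Our passage to the limit uses the test-function argument of Barles and Souganidis (1991); see Drenska and Kohn (2020) for this method in online learning. Lemma 1(a) is a version, for general convex sets, of the continuity of stationary distributions of Markov chains with a fixed transition pattern (Schweitzer, 1968). Burgarth et al. (2013) prove related facts for mixtures of quantum channels.

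## 2 Model and Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector. The probability simplex in $\mathbb R^m$ is $\Delta_m$, and $\Delta_m^\circ$ is its set of strictly positive points. The support function of a compact set $K$ is $\sigma_K(y)=\max_{\mu\in K}\langle\mu,y\rangle$.

### 2.1 Regret minimization

An instance $\mathcal I=(\mathcal P,\mathcal L,\Phi)$ consists of compact convex sets $\mathcal P,\mathcal L\subseteq\mathbb R^d$ and a compact convex set $\Phi$ of affine maps $\mathcal P\to\mathbb R^d$, each with a fixed point in $\mathcal P$. It is *proper* if $\phi(\mathcal P)\subseteq\mathcal P$ for all $\phi\in\Phi$. It is an *external regret* instance if, in addition, every $\phi$ is constant. It is *two-sided* if $0\in\operatorname{int}\mathcal L$.

In a proper instance, adding a vector orthogonal to $\mathcal P-\mathcal P$ to a loss changes no regret. Our lower bounds therefore also cover targets with action set $\Delta_d$ and loss set $[0,1]^d$.

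An algorithm for horizon $T$ chooses $p_t\in\mathcal P$ as a function of $\ell_1,\dots,\ell_{t-1}\in\mathcal L$. Its regret to $\phi$ is
$$\mathsf{Reg}_\phi(\mathbf p,\boldsymbol\ell)=\sum_{t=1}^T\langle p_t-\phi(p_t),\ell_t\rangle .$$
This is the approachability problem with constraints $(p,\ell)\mapsto\langle p-\phi(p),\ell\rangle$. Let $V_T(\mathcal I)$ be the infimum over algorithms of the worst-case value of $\max_\phi\mathsf{Reg}_\phi$, and set
$$\mathsf{Rate}(\mathcal I)=\liminf_{T\to\infty}V_T(\mathcal I)/\sqrt T .$$
Our upper bounds hold for every $T$, so the use of $\liminf$ only strengthens the results.

Given a finite list $\psi_1,\dots,\psi_m\in\Phi$, define the *regret vector* $g(p,\ell)\in\mathbb R^m$ by $g_j(p,\ell)=\langle p-\psi_j(p),\ell\rangle$. For $\mu\in\Delta_m$, put $\psi_\mu=\sum_j\mu_j\psi_j$ and $M_\mu=\mathrm{Id}-\psi_\mu$. Then $\langle\mu,g(p,\ell)\rangle=\langle M_\mu p,\ell\rangle$.

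### 2.2 Reductions between learning problems

An *online reduction* from $\mathcal I$ to $\mathcal I'=(\mathcal P',\mathcal L',\Phi')$ consists of an arbitrary map $\phi\mapsto\phi'$ from $\Phi$ to $\Phi'$ and, for each horizon $T$, a procedure that does the following in round $t$.

1. It receives an action $p'_t\in\mathcal P'$ and plays an action $p_t\in\mathcal P$.
2. It receives a loss $\ell_t\in\mathcal L$ and returns a loss $\ell'_t\in\mathcal L'$.

Each output may be any function of everything received so far. We require a sequence $\varepsilon_T=o(\sqrt T)$ such that, for all inputs and all $\phi\in\Phi$,
$$\mathsf{Reg}_\phi(\mathbf p,\boldsymbol\ell)\le\mathsf{Reg}_{\phi'}(\mathbf p',\boldsymbol\ell')+\varepsilon_T. \tag{1}$$
In particular, $\mathsf{Rate}(\mathcal I)\le\mathsf{Rate}(\mathcal I')$.

Linear equivalences satisfy (1) with $\varepsilon_T=0$. So do the reductions of Abernethy et al. (2011), Gordon et al. (2008) and Blum and Mansour (2007), where several learners run in parallel count as one learner for a product instance.

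Some link between the two sets of transformations is needed for the question to have content, as Dann et al. also point out for unrestricted reductions. If we compared only the two maximal regrets, a procedure could solve $\mathcal I$ unaided while acting as a worst-case adversary in an unrelated $\mathcal I'$.

## 3 A necessary condition for reducing to proper $\phi$-regret

Let $\mathcal I$ be an instance with $\mathcal L=[-1,1]^d$, and fix $\psi_1,\dots,\psi_m\in\Phi$. We say that $e\in\mathbb R^m$ is *forced* at $\mu\in\Delta_m^\circ$ if the following holds for all $\nu$ in some neighborhood of $\mu$ in $\Delta_m$:

> For every fixed point $p\in\mathcal P$ of $\psi_\nu$, there is a loss $\ell$ with $g(p,\ell)-e\in\mathbb R\mathbf 1$.

Thus $e$ is a direction of noise that the learner cannot avoid near $\mu$. For a function $F$ on $\mathbb R^m$, write
$$D^2_eF(y)=\limsup_{\tau\to0}\frac{F(y+\tau e)-2F(y)+F(y-\tau e)}{\tau^2}.$$

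**Theorem 1.** *Suppose $\mathcal I$ has an online reduction to a two-sided proper instance $\mathcal I'$. Let $r>\mathsf{Rate}(\mathcal I')$, and let $K\subset\Delta_m^\circ$ be nonempty, compact and convex. Then there is a convex $C^1$ function $F:\mathbb R^m\to\mathbb R$, with $\sigma_K-r\le F\le\sigma_K$ and $\nabla F\in K$, such that*
$$D_e^2F(y)\le18r$$
*whenever $\nabla F(y)$ is a limit of points at which $e$ is forced.*

The important word is "limit". Where several regions meet, $F$ must obey the constraints of all of them. We prove the theorem through four lemmas, the first three of which will be applied to the target.

### 3.1 Fixed points of proper transformations

**Lemma 1.** *Let $\psi_1,\dots,\psi_m$ be affine maps of $\mathcal P$ into itself, and let $\mu\in\Delta_m^\circ$.*

*(a) For every fixed point $z\in\mathcal P$ of $\psi_\mu$, there are fixed points $z_\nu\in\mathcal P$ of $\psi_\nu$ such that $z_\nu\to z$ as $\nu\to\mu$.*

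*(b) Suppose $\nu_k\to\mu$, $p_k\in\mathcal P$, $\kappa_k>0$ and $M_{\nu_k}p_k/\kappa_k\to\zeta$. Then $\zeta$ lies in the closure of the convex cone $\mathcal C=\{cM_\mu p:c\ge0,\ p\in\mathcal P\}$.*

*Proof.* Append a coordinate equal to $1$ to the points of $\mathcal P$, so that each $\psi_j$ extends to a linear map of $\operatorname{span}\mathcal P$. The powers of $\psi_\nu$ preserve $\mathcal P$ and are therefore bounded. Hence their Cesàro means converge to a projection $\Pi_\nu$ onto $\ker M_\nu$, with $\Pi_\nu\psi_\nu=\Pi_\nu$ and $\Pi_\nu\mathcal P\subseteq\mathcal P$. It follows that the $\Pi_\nu$ are uniformly bounded, and that $\ker M_\nu$ is spanned by fixed points in $\mathcal P$.

For a finite word $\omega$ over $\{1,\dots,m\}$, let $\psi_\omega$ apply the corresponding maps in order. Let $O(z)$ be the closed convex hull of all the points $\psi_\omega z$, including $z$ itself. This set is invariant under every $\psi_j$, and hence under every $\Pi_\nu$. We first show that
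$$\nu\in\Delta_m^\circ,\ z\in\mathcal P,\ \psi_\nu z=z\quad\Longrightarrow\quad\Pi_\nu p=z\ \text{ for all }p\in O(z). \tag{2}$$

Let $Z_0=z$ and $Z_{t+1}=\psi_{J_t}Z_t$, where the $J_t$ are independent with law $\nu$. Then $\mathbb EZ_t=z$. The sequence $X_t=\Pi_\nu Z_t$ is a bounded martingale, so it converges in $L^1$. Fix a word $\omega$ of length $k$. The event $(J_t,\dots,J_{t+k-1})=\omega$ is independent of $Z_t$ and has probability $\pi_\omega>0$. Taking the expectation of $X_{t+k}-X_t$ on this event gives
$$\pi_\omega\,|\Pi_\nu\psi_\omega z-z|\le\mathbb E|X_{t+k}-X_t|\xrightarrow[t\to\infty]{}0 .$$
So $\Pi_\nu\psi_\omega z=z$, and (2) follows by linearity and continuity.

For (a), take $z_\nu=\Pi_\nu z\in O(z)$. Every limit point of $z_\nu$ as $\nu\to\mu$ is a fixed point of $\psi_\mu$ in $O(z)$, and so equals $z$ by (2).

For (b), note that by (2) the map $\Pi_\mu\Pi_\nu$ is the identity on $\ker M_\mu$. Thus $\operatorname{rank}\Pi_\nu\ge\operatorname{rank}\Pi_\mu$, and by symmetry equality holds for $\nu\in\Delta_m^\circ$. So $M_\nu$ has constant rank near $\mu$, and its nonzero singular values stay bounded away from zero. Since $\mathrm{Id}-\Pi_\nu$ is uniformly bounded and vanishes on $\ker M_\nu$, there is a constant $C$ with $|p-\Pi_\nu p|\le C|M_\nu p|$ for all $p$ and all $\nu$ near $\mu$.

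Put $z_k=\Pi_{\nu_k}p_k$. Then $(p_k-z_k)/\kappa_k$ is bounded, so
$$\frac{M_\mu p_k-M_\mu z_k}{\kappa_k}=\frac{M_{\nu_k}p_k}{\kappa_k}+(M_\mu-M_{\nu_k})\frac{p_k-z_k}{\kappa_k}\longrightarrow\zeta .$$
It remains to show that $-M_\mu z_k\in\mathcal C$ once $\nu_k\in\Delta_m^\circ$.

Let $z'=\Pi_\mu z_k\in O(z_k)$. By (2), $z_k=\Pi_{\nu_k}z'\in O(z')$. For each length, $z'$ is a strictly positive mixture of the points $\psi_\omega z'$ over words of that length. Hence $O(z')$, and in particular $z_k$, lies in the smallest face of $\mathcal P$ containing $z'$. Since $z'$ is in the relative interior of that face, $z'=\epsilon z_k+(1-\epsilon)z''$ for some $\epsilon\in(0,1)$ and $z''\in\mathcal P$. Applying $M_\mu$ gives $-M_\mu z_k=\frac{1-\epsilon}{\epsilon}M_\mu z''\in\mathcal C$. ∎

### 3.2 The one-round game

Consider a two-sided instance and a list of $m$ of its transformations. For $\nu\in\Delta_m$, $\kappa>0$ and a symmetric matrix $Q$, define
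$$h(\nu,\kappa,Q)=\min_{p\in\mathcal P}\max_{\ell\in\mathcal L}\left\{\frac{\langle\nu,g(p,\ell)\rangle}{\kappa}+g(p,\ell)^\top Q\,g(p,\ell)\right\}.$$
After multiplication by $\kappa^2$, this is the smallest increase the learner can guarantee for a quadratic potential with gradient $\nu$ and Hessian $2Q$, when steps are scaled by $\kappa$.

Let $G=\max|g|$. Taking $\ell=0$ shows that $h\ge0$, and playing a fixed point of $\psi_\nu$ shows that $h\le G^2\|Q\|$. Moreover, $h$ is $G^2$-Lipschitz in $Q$. Set
$$H_-(\mu,Q)=\liminf_{(\nu,\kappa)\to(\mu,0)}h(\nu,\kappa,Q),\qquad H_+(\mu,Q)=\limsup_{(\nu,\kappa)\to(\mu,0)}h(\nu,\kappa,Q).$$
As functions of $(\mu,Q)$, $H_-$ is lower semicontinuous and $H_+$ is upper semicontinuous. Properness enters the proof of Theorem 1 only through the next lemma.

**Lemma 2.** *In a two-sided proper instance, $H_-(\mu,Q)=H_+(\mu,Q)$ for all $\mu\in\Delta_m^\circ$ and all $Q$.*

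*Proof.* Let $\rho>H_-(\mu,Q)$. There are $\nu_k\to\mu$, $\kappa_k\to0$ and $p_k\in\mathcal P$ such that $\zeta_k=M_{\nu_k}p_k/\kappa_k$ satisfies
$$\langle\zeta_k,\ell\rangle+g(p_k,\ell)^\top Q\,g(p_k,\ell)\le\rho\qquad\text{for all }\ell\in\mathcal L .$$
Since $0\in\operatorname{int}\mathcal L$, the vectors $\zeta_k$ are bounded. Pass to a subsequence along which $\zeta_k\to\zeta$ and $p_k\to z$. Then $M_\mu z=0$, and the same inequality holds for $(\zeta,z)$.

Fix $\eta>0$. By Lemma 1(b), there are $c\ge0$ and $\bar p\in\mathcal P$ with $\langle cM_\mu\bar p-\zeta,\ell\rangle\le\eta$ on $\mathcal L$. For $(\nu,\kappa)$ near $(\mu,0)$, take $z_\nu$ from Lemma 1(a) and play
$$p=(1-c\kappa)z_\nu+c\kappa\,\bar p\in\mathcal P .$$
As $(\nu,\kappa)\to(\mu,0)$, we have $p\to z$ and $M_\nu p/\kappa=cM_\nu\bar p\to cM_\mu\bar p$. Therefore $H_+(\mu,Q)\le\rho+\eta$. ∎

### 3.3 From algorithms to potentials

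Let $\mathcal Q$ be the set of positive semidefinite $m\times m$ matrices $Q$ with $Q\mathbf 1=0$.

**Lemma 3.** *Consider a two-sided instance of rate less than $r$, a list of $m$ of its transformations, and a nonempty compact convex set $K\subseteq\Delta_m$. There is a convex $C^1$ function $F$, with $\sigma_K-r\le F\le\sigma_K$ and $\nabla F\in K$, such that for all $y,e\in\mathbb R^m$ some $Q\in\mathcal Q$ satisfies*
$$H_-(\nabla F(y),Q)\le r\qquad\text{and}\qquad D_e^2F(y)\le2e^\top Qe .$$

*Proof.* Choose $r_0\in(0,r)$ such that, for infinitely many $T$, some algorithm has worst-case regret at most $r_0\sqrt T$.

*Step 1: an invariant set.* Fix such a $T$ and such an algorithm. Let $S$ be the closed convex hull of the points
$$\frac1{\sqrt T}\sum_{s=1}^tg(p_s,\ell_s)-\frac{r_0t}{T}\mathbf 1,\qquad0\le t\le T,$$
over all runs of the algorithm. The set $S$ is compact and contains $0$. Every point of $S$ is at most $r_0\mathbf 1$ coordinatewise, because a partial run can be completed with zero losses.

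We claim that for each $y'\in S$ there is an action $p$ with
$$y'+\frac{g(p,\ell)}{\sqrt T}-\frac{r_0}T\mathbf 1\in S-\mathbb R^m_{\ge0}\qquad\text{for all }\ell\in\mathcal L. \tag{3}$$
For a generating point with $t<T$, use the algorithm's next action. A generating point with $t=T$ is coordinatewise nonpositive, so the algorithm's first action works. The set of $y'$ for which (3) can be met is convex, since $g$ is affine in $p$, and closed, since $\mathcal P$ and $S$ are compact. This proves the claim.

*Step 2: a smooth potential.* Let $\delta=r-r_0$ and $\tilde\sigma(y)=\max_{\mu\in K}\{\langle\mu,y\rangle-\delta|\mu|^2\}$. By the minimax theorem,
$$F_T(y):=\min_{y'\in S}\tilde\sigma(y-y')=\max_{\mu\in K}\big\{\langle\mu,y\rangle-\delta|\mu|^2-\sigma_S(\mu)\big\}.$$
Thus $F_T$ is the conjugate of a $2\delta$-strongly convex function on $K$. It is convex, and its gradient lies in $K$ and is $1/(2\delta)$-Lipschitz. Since $0\le\sigma_S\le r_0$ on $K$, we have $\sigma_K-r\le F_T\le\sigma_K$.

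The function $\tilde\sigma$ is coordinatewise nondecreasing and satisfies $\tilde\sigma(y+c\mathbf 1)=\tilde\sigma(y)+c$. Applying (3) at the minimizing $y'$ therefore gives, for each $y$, an action $p$ with
$$F_T\big(y+g(p,\ell)/\sqrt T\big)\le F_T(y)+r/T\qquad\text{for all }\ell\in\mathcal L. \tag{4}$$
By the Arzelà–Ascoli theorem, a subsequence of the $F_T$ converges locally uniformly, together with its gradients. The limit $F$ is convex, satisfies the same bounds, and has a Lipschitz gradient with values in $K$.

*Step 3: points of twice differentiability.* By Rademacher's theorem, $\nabla F$ is differentiable almost everywhere. At such a point $y$, put $Q=\frac12\nabla^2F(y)$. Then $Q\in\mathcal Q$, because $F$ is convex and $\langle\nabla F,\mathbf 1\rangle\equiv1$. For $\eta>0$, let
$$\chi(y+v)=F(y)+\langle\nabla F(y),v\rangle+v^\top(Q-\eta I)v .$$
On a small closed ball around $y$, the function $F-\chi$ is minimized only at $y$. So minimizers $y_T$ of $F_T-\chi$ on that ball converge to $y$ along the subsequence. For large $T$, the vector $\nu_T=\nabla\chi(y_T)=\nabla F_T(y_T)$ lies in $K$, and it tends to $\nabla F(y)$.

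Take the action $p$ given by (4) at $y_T$. For large $T$ and every $g=g(p,\ell)$,
$$\frac{\langle\nu_T,g\rangle}{\sqrt T}+\frac{g^\top(Q-\eta I)g}{T}=\chi\Big(y_T+\frac g{\sqrt T}\Big)-\chi(y_T)\le F_T\Big(y_T+\frac g{\sqrt T}\Big)-F_T(y_T)\le\frac rT .$$
Hence $h(\nu_T,T^{-1/2},Q-\eta I)\le r$. Letting $T\to\infty$ and then $\eta\to0$ gives $H_-(\nabla F(y),Q)\le r$.

*Step 4: all points.* Fix any $y$ and $e$. For each $k$, there is a point $y_k$ of twice differentiability within $1/k$ of $y$ such that
$$e^\top\nabla^2F(y_k)e\ge D_e^2F(y)-1/k .$$
Otherwise the reverse inequality would hold almost everywhere near $y$. Since $\nabla F$ is Lipschitz, we could integrate it along almost every line parallel to $e$. By continuity, all small second difference quotients at $y$ would then be at most $D^2_eF(y)-1/k$, which is impossible.

The matrices $\frac12\nabla^2F(y_k)$ are bounded. Any limit point $Q$ has the required properties, by Step 3 and the lower semicontinuity of $H_-$. ∎

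### 3.4 Forced directions survive a reduction

We return to the source $\mathcal I$, with $\mathcal L=[-1,1]^d$, and to an online reduction to a two-sided $\mathcal I'$. Primed quantities refer to the list $\psi'_1,\dots,\psi'_m$ that the reduction assigns to $\psi_1,\dots,\psi_m$. We use (1) only for these $m$ maps, so the assignment need not respect mixtures.

**Lemma 4.** *If $e$ is forced at $\mu$ in $\mathcal I$, then $e^\top Qe\le9H'_+(\mu,Q)$ for all $Q\in\mathcal Q$.*

*Proof.* We may assume that $e^\top Qe>0$. Let $u=Qe/\sqrt{e^\top Qe}$. Then $\langle u,\mathbf 1\rangle=0$, $\langle u,e\rangle=\sqrt{e^\top Qe}$, and $|\langle u,Y\rangle|\le\sqrt{Y^\top QY}$ for all $Y$.

Fix $c>0$ with $c^2>H'_+(\mu,Q)$. Choose a neighborhood $N$ of $\mu$ in $\Delta_m$ on which the forcing condition holds, and on which $h'(\nu,\kappa,Q)\le c^2$ for all $\kappa$ below some $\kappa_0>0$. The vectors $QY$ with $Y^\top QY\le1$ are bounded and sum to zero. So we can fix $\theta>0$ with $\mu+\theta QY\in N$ for all such $Y$. In particular, $N$ contains the segment between $\mu-\theta u$ and $\mu+\theta u$. We compare the two instances on the endpoints of this segment.

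*An algorithm for the target.* Let $Y'_t=\sum_{s\le t}g'(p'_s,\ell'_s)$ and $\Psi_t=\sqrt{c^2T+Y_t'^\top QY'_t}$. In round $t$, set
$$\nu=\mu+\frac{\theta QY'_{t-1}}{\Psi_{t-1}}\in N,\qquad\kappa=\frac{\theta}{2\Psi_{t-1}}\le\frac\theta{2c\sqrt T},$$
and play an action attaining $h'(\nu,\kappa,Q)$. Write $g'=g'(p'_t,\ell'_t)$. For large $T$, concavity of the square root gives
$$\langle\mu,g'\rangle+\theta(\Psi_t-\Psi_{t-1})\le\langle\nu,g'\rangle+\kappa\,g'^\top Qg'\le\kappa c^2\le\frac{\theta c}{2\sqrt T}.$$
Summing over $t$ yields $\langle\mu\pm\theta u,Y'_T\rangle\le\langle\mu,Y'_T\rangle+\theta\Psi_T\le\frac32\theta c\sqrt T$.

Run the reduction on this algorithm, and let $Y_t$ be the cumulative regret vector in $\mathcal I$. Since $\mu\pm\theta u\in\Delta_m$, averaging (1) shows that on every loss sequence
$$\langle\mu,Y_T\rangle+\theta|\langle u,Y_T\rangle|\le\tfrac32\theta c\sqrt T+\varepsilon_T. \tag{5}$$

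*An adversary for the source.* Put
$$a_t=\langle\mu,Y_t\rangle,\qquad b_t=\theta\langle u,Y_t\rangle,\qquad\rho=\theta\langle u,e\rangle,\qquad D=\rho\sqrt T .$$
While $|b_{t-1}|\le D$, the adversary picks the loss that maximizes $A_t=a_t+b_t^2/(2D)$, given $p_t$. Afterwards it plays $0$. Let $\nu=\mu+(b_{t-1}/D)\theta u$. Because $\mathcal L=-\mathcal L$, in a round of the first kind we have
$$A_t-A_{t-1}=\max_{\ell\in\mathcal L}\left\{|\langle\nu,g(p_t,\ell)\rangle|+\frac{\theta^2\langle u,g(p_t,\ell)\rangle^2}{2D}\right\}.$$

This is at least $(\rho^2-o(1))/(2D)$ as $T\to\infty$, uniformly over $p_t\in\mathcal P$ and $\nu$ in the segment. If not, compactness gives a limit pair $(\nu,p)$ and an $\eta>0$ such that $M_\nu p=0$ and $\theta^2\langle u,g(p,\ell)\rangle^2\le\rho^2-\eta$ for all $\ell$. But the forcing condition supplies a loss with $\theta\langle u,g(p,\ell)\rangle=\rho$.

For large $T$ there are two cases.

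- If the adversary never switches to $0$, then $|b_T|\le2D$, and so $a_T+|b_T|\ge A_T\ge(\rho/2-o(1))\sqrt T$.
- If it does switch, then $A_T\ge0$ and $|b_T|=D+O(1)$, and so $a_T+|b_T|\ge|b_T|-b_T^2/(2D)=D/2-o(1)$.

Comparing with (5) gives $\rho\le3\theta c$, that is, $e^\top Qe\le9c^2$. ∎

*Proof of Theorem 1.* Apply Lemma 3 to $\mathcal I'$ and the list $\psi'_1,\dots,\psi'_m$. Suppose that $\mu=\nabla F(y)$ is the limit of points $\mu_k$ at which $e$ is forced, and take the matrix $Q$ that Lemma 3 provides for $(y,e)$. By Lemma 4, upper semicontinuity and Lemma 2,
$$D_e^2F(y)\le2e^\top Qe\le18\limsup_kH'_+(\mu_k,Q)\le18H'_+(\mu,Q)=18H'_-(\mu,Q)\le18r.\qquad∎$$

## 4 Improper instances with no rate-preserving reduction

### 4.1 A gap of order $\sqrt d$ on the simplex

**Theorem 2.** *For every $n\ge1$ and $d=4n+1$, there is an instance $\mathcal I_n=(\Delta_d,[-1,1]^d,\Phi)$, with $\Phi$ a polytope, such that:*

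1. *$V_T(\mathcal I_n)\le34\sqrt T$ for every $T$.*
2. *$\mathcal I_n$ has an online reduction to a two-sided external regret instance of rate at most $9\sqrt n$.*
3. *If $\mathcal I_n$ has an online reduction to a two-sided proper instance $\mathcal I'$, then $\mathsf{Rate}(\mathcal I')\ge\sqrt n/11$.*

We first define the instance. Give an action $p\in\Delta_d$ affine coordinates $\lambda,\alpha,\xi,s\in\mathbb R^n$ and $s_0\in\mathbb R$ through
$$30n\,p=(\lambda,\ \alpha+3\cdot\mathbf 1,\ \xi+3\cdot\mathbf 1,\ s,\ s_0).$$
In particular, $\lambda,s\ge0$. Let $W=[-3,3]^{2n}$. For $w=(x,a)\in W$ and $1\le i\le n$, define
$$
\begin{aligned}
A_i&=x_i\lambda_i-\alpha_i, & B_i&=x_i-\xi_i,\\
C_i&=\sum_{j=1}^n(x_j\alpha_j+a_j\lambda_j)-x_i\xi_i-a_i-s_i,\qquad & E&=\sum_{j=1}^n\lambda_j-1 .
\end{aligned}
$$
With $\delta=1/(9n^{3/2})$, set
$$M_wp=(A,\ \delta B,\ \delta C,\ \delta E,\ 0,\dots,0)\in\mathbb R^d,\qquad\phi_w(p)=p-M_wp .$$
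These expressions are affine in $p$ for fixed $w$, and affine in $w$ for fixed $p$. So $\Phi=\{\phi_w:w\in W\}$ is a polytope of affine maps. The block $A$ carries the noise, while the scaled blocks determine the fixed points. Recall that $q_i(w)=x_i^2+a_i$, which lies in $[-3,12]$.

**Lemma 5.** *The fixed points of $\phi_w$ in $\Delta_d$ correspond bijectively, through the coordinate $\lambda$, to the distributions $\lambda\in\Delta_n$ supported on $\arg\max_iq_i(w)$. The fixed point $p=p(w,\lambda)$ satisfies, for all $w'=(x',a')\in\mathbb R^{2n}$,*
$$\|M_{w'}p\|_1\le\sum_i\lambda_i|x'_i-x_i|+\frac{|w'-w|}{\sqrt n}. \tag{6}$$

*Proof.* The equation $M_wp=0$ says that
$$\alpha_i=x_i\lambda_i,\qquad\xi=x,\qquad\sum_j\lambda_j=1,\qquad s_i=\sum_j\lambda_jq_j(w)-q_i(w).$$
Given $\lambda\in\Delta_n$, the condition $s\ge0$ holds exactly when $\lambda$ is supported on the maximizers. In that case the first $4n$ entries of $30n\,p$ are nonnegative and sum to at most $1+6n+6n+15n\le30n$. So a unique $s_0\ge0$ completes $p$ to a point of $\Delta_d$.

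At this $p$ and the parameter $w'$, we have $A_i=\lambda_i(x'_i-x_i)$ and $E=0$. Also $|B_i|\le|w'-w|$ and $|C_i|\le(3+1+3+1)|w'-w|$. Since $9n\delta=1/\sqrt n$, this gives (6). ∎

*Proof of Theorem 2.* **Part 1.** Define
$$R_\lambda(w)=\sum_i\lambda_iq_i(w)+\frac{|w|^2}n,\qquad R(w)=\max_{\lambda\in\Delta_n}R_\lambda(w)\in[-3,30].$$
Let $G_t(w)$ be the regret to $\phi_w$ after $t$ rounds, which is affine in $w$. Let $\Psi_t=\max_{w\in W}\{G_t(w)-\sqrt T R(w)\}$.

In round $t$, take a saddle point $(w,\lambda)\in W\times\Delta_n$ of $G_{t-1}(w)-\sqrt TR_\lambda(w)$, with $w$ maximizing and $\lambda$ minimizing. One exists because the function is concave in $w$ and affine in $\lambda$, and its value is $\Psi_{t-1}$. The distribution $\lambda$ is supported on $\arg\max_iq_i(w)$, so we can play $p_t=p(w,\lambda)$.

Since $w$ maximizes the concave quadratic $G_{t-1}-\sqrt TR_\lambda$ over $W$, and $R\ge R_\lambda$, every $w'\in W$ satisfies
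$$G_{t-1}(w')-\sqrt TR(w')\le\Psi_{t-1}-\sqrt T\left(\sum_i\lambda_i(x'_i-x_i)^2+\frac{|w'-w|^2}n\right).$$
The regret to $\phi_{w'}$ in round $t$ is bounded by (6). Adding the two inequalities and using $v-\sqrt Tv^2\le1/(4\sqrt T)$ on each term gives $\Psi_t\le\Psi_{t-1}+1/(2\sqrt T)$. As $\Psi_0\le3\sqrt T$, we conclude that $G_T\le\Psi_T+30\sqrt T\le34\sqrt T$.

**Part 2.** We use the classical reduction. The target has action set $W$, losses in the Euclidean ball of radius $2$, and all constant maps. The map $\phi_w$ is assigned the constant $w$.

On receiving $w_t$, play any fixed point $p_t$ of $\phi_{w_t}$. The affine function $w\mapsto\langle M_wp_t,\ell_t\rangle$ vanishes at $w_t$, so it equals $\langle w_t-w,\ell'_t\rangle$ for some vector $\ell'_t$. By (6), $|\ell'_t|\le2$. Returning $\ell'_t$ gives (1) with $\varepsilon_T=0$.

Online gradient descent from the origin (Zinkevich, 2003), with a step size tuned to $T$, has regret at most $\sqrt T$ times the largest action norm times the largest loss norm. Here this is $3\sqrt{2n}\cdot2\sqrt T\le9\sqrt{nT}$.

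**Part 3.** Let $m=4^n$, and list the maps $\psi_v=\phi_{3v}$ for $v\in\{-1,1\}^{2n}$. Let $U$ be the $m\times2n$ matrix whose rows are the vectors $3v$. Then $\psi_\mu=\phi_{U^\top\mu}$, $U^\top\mathbf 1=0$ and $U^\top U=9mI$. Write $e^i$ and $\hat e^i$ for the columns of $U$ that belong to $x_i$ and $a_i$, respectively.

*Forced directions.* Suppose that $\mu\in\Delta_m^\circ$ and that $i$ is the unique maximizer of $q_j(U^\top\mu)$. The same is then true near $\mu$, so by Lemma 5 all the corresponding fixed points have $\lambda_i=1$. If $\ell$ is the $i$th standard basis vector, then $g_v(p,\ell)=e^i_v-\alpha_i$. Thus $e^i$ is forced at $\mu$.

Now suppose instead that all the numbers $q_j(U^\top\mu)$ are equal. For small $\epsilon>0$, the point $\mu+\epsilon\hat e^i$ lies in $\Delta_m^\circ$, and it increases $a_i$ while leaving the other parameters unchanged. So for *every* $i$, the point $\mu$ is a limit of points at which $e^i$ is forced.

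*The potential.* Let $r>\mathsf{Rate}(\mathcal I')$ and $K=\frac23\Delta_m+\frac1{3m}\mathbf 1$, so that $U^\top K=[-2,2]^{2n}$. Take $F$ from Theorem 1. For $b,c\in\mathbb R^n$, put $f(b,c)=F(U(b,c))$. Then
$$2\|b\|_1+2\|c\|_1-r\le f(b,c)\le2\|b\|_1+2\|c\|_1 .$$
With $\beta=2r/n$, consider
$$\Gamma(b,c,x)=f(b,c)-\sum_ix_ib_i+\sum_i(c_i+\beta)x_i^2,\qquad b,c\in\mathbb R^n,\ x\in[-1,1]^n .$$
We have $\Gamma\ge\|b\|_1+\|c\|_1+\beta|x|^2-r$ and $\Gamma(0,0,0)\le0$. So $\Gamma$ has a minimizer $(b,c,x)$, and this minimizer satisfies $\|c\|_1+\beta|x|^2\le r$. Some index $i$ therefore has $|c_i|+\beta x_i^2\le r/n$. For this index,
$$x_i^2\le\tfrac12\qquad\text{and}\qquad\gamma:=c_i+\beta\in[r/n,\ 3r/n].$$

Let $y=U(b,c)$. Stationarity of $\Gamma$ in $(b,c)$ gives
$$U^\top\nabla F(y)=\nabla f(b,c)=(x_1,\dots,x_n,-x_1^2,\dots,-x_n^2).$$
All the $q_j$ vanish at this parameter. Hence Theorem 1 applies to the direction $e^i$ and gives $D^2_{e^i}F(y)\le18r$.

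For a bound in the other direction, replace $(b_i,x_i)$ by $(b_i,x_i)\pm(\tau,\tau/(2\gamma))$. Both points are feasible for small $\tau$, so the second difference of $\Gamma$ is nonnegative. The terms $-x_ib_i+\gamma x_i^2$ contribute exactly $-\tau^2/(2\gamma)$ to it. Therefore
$$F(y+\tau e^i)-2F(y)+F(y-\tau e^i)\ge\frac{\tau^2}{2\gamma}\ge\frac{n\tau^2}{6r}.$$
Together the two bounds give $n\le108r^2$, so $r\ge\sqrt n/11$. Letting $r$ decrease to $\mathsf{Rate}(\mathcal I')$ completes the proof. ∎

### 4.2 An unbounded gap in dimension three

The previous instance has many regions that share a boundary. If the action set need not be a polytope, we can instead use one noisy region that has small measure but is dense.

**Theorem 3.** *For every $\eta\in(0,1)$, there is an instance $\mathcal J_\eta=(\mathcal P,[-1,1]^3,\Phi)$, with $\Phi$ a line segment, such that $V_T(\mathcal J_\eta)\le12\eta\sqrt T$ for every $T$. If $\mathcal J_\eta$ has an online reduction to a two-sided proper instance $\mathcal I'$, then $\mathsf{Rate}(\mathcal I')\ge1/34$.*

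*Proof.* Let $Z\subset[0,1]$ be a fat Cantor set: closed, nowhere dense, and of measure at least $1-\eta^2$. Put $\rho(u)=\eta$ on $Z$ and $\rho(u)=1$ elsewhere. Define
$$\mathcal P=\operatorname{conv}\{s(1,u,u^2):u\in[0,1],\ \rho(u)\le s\le1\},\qquad M_up=(up_1-p_2,\ up_2-p_3,\ 0),$$
and let $\Phi$ consist of the maps $\phi_u=\mathrm{Id}-M_u$ for $u\in[0,1]$. The set $\mathcal P$ is compact because $Z$ is closed.

Suppose that a convex combination $p=\sum_k\theta_ks_k(1,u_k,u_k^2)$, with all $\theta_k>0$, satisfies $M_up=0$. Then
$$0=u^2p_1-2up_2+p_3=\sum_k\theta_ks_k(u-u_k)^2 .$$
So the fixed points of $\phi_u$ are exactly the points $s(1,u,u^2)$ with $\rho(u)\le s\le1$.

*Upper bound.* Let $R(u)=\int_0^u\int_0^v\rho(v')^2\,dv'\,dv$, which lies in $[0,2\eta^2]$, and let $\kappa=\eta/\sqrt T$. Write $G_t(u)$ for the regret to $\phi_u$ after $t$ rounds, and set $\Psi_t=\max_u\{G_t(u)-R(u)/\kappa\}$.

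In round $t$, let $v$ attain $\Psi_{t-1}$. If $v$ is within $4\kappa$ of $Z$, let $u_t$ be a nearest point of $Z$. Otherwise let $u_t=v$. Play $\rho(u_t)(1,u_t,u_t^2)$. With $B(u)=R(u)-R(v)-R'(v)(u-v)$, the optimality of $v$ gives
$$\Psi_t-\Psi_{t-1}\le\max_{u\in[0,1]}\big\{2\rho(u_t)|u-u_t|-B(u)/\kappa\big\}.$$

In the first case, $B(u)\ge\eta^2(u-v)^2/2$ and $|u-u_t|\le|u-v|+4\kappa$. So the right side is at most $2\kappa+8\eta\kappa\le10\kappa$.

In the second case, $B(u)=(u-v)^2/2$ for $|u-v|\le4\kappa$, and $B(u)\ge2\kappa|u-v|$ beyond that range by convexity. So the right side is at most $2\kappa$.

Since $\Psi_0=0$, we obtain $G_T\le10\kappa T+2\eta^2/\kappa=12\eta\sqrt T$.

*Lower bound.* Use the list $(\phi_0,\phi_1)$, so that $\mu=(1-u,u)$ gives $\psi_\mu=\phi_u$. For $u\notin Z$, the only fixed point is $(1,u,u^2)$, and the loss $(1,0,0)$ gives $g=(0,1)-u\mathbf 1$. Thus $e=(0,1)$ is forced on a dense subset of $\Delta_2^\circ$.

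Apply Theorem 1 with $r>\mathsf{Rate}(\mathcal I')$ and $K=\{(1-u,u):\frac14\le u\le\frac34\}$. Then $D_e^2F\le18r$ everywhere. The function $f(b)=F(0,b)-b/2$ satisfies $|b|/4-r\le f(b)\le|b|/4$. So $f(b)-b^2/(128r)$ is nonpositive at $0$ and positive at $\pm8r$, and it has a local minimum in between. At that point $D_e^2F\ge1/(64r)$. Hence $r^2\ge1/1152$, and $r\ge1/34$. ∎

## 5 Conclusion

For two-sided instances, improper $\phi$-regret is more expressive than proper $\phi$-regret in a way that nonlinear, history-dependent reductions cannot remove. The resulting loss in rate can be of order $\sqrt d$ on the simplex, and it is unbounded in dimension three. Its source is that the fixed points of improper maps can jump, and that a learner can profit from the jumps.

Two questions remain. First, our bound is tight for $\mathcal I_n$, but we do not know whether $\sqrt d$ is the largest possible loss when $\mathcal P$, $\mathcal L$ and $\Phi$ are all polytopes. Second, like the definition of $\mathsf{Rate}$, our results fix the target and let $T$ grow. A bound for a fixed horizon would need a quantitative form of two-sidedness, for the reason given at the end of Appendix A.

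## A Targets that are not two-sided

This appendix shows that the hypothesis on the target's loss set cannot be dropped from Theorems 2 and 3. If some coordinates of the target never receive any loss, the learner can solve the original problem in those coordinates without ever playing a fixed point of the target.

**Proposition 1.** *Let $\mathcal I$ be an instance with $\Phi=\operatorname{conv}\{\psi_1,\dots,\psi_m\}$. Then $\mathcal I$ has an online reduction, with $\varepsilon_T=0$, to a proper instance $\mathcal I'$ satisfying $V_T(\mathcal I')=V_T(\mathcal I)$ for all $T$.*

*Proof.* Let $\mathcal B=\operatorname{conv}\{\psi_j(p)-p:p\in\mathcal P,\ j\le m\}$ and $G=\max_{j,p,\ell}|g_j(p,\ell)|$. Embed $\mathcal P$, $\mathcal B$ and $\Delta_m$ in disjoint blocks of coordinates:
$$[p]=(1,p;\,0,0;\,0),\qquad[b]=(0,0;\,1,b;\,0),\qquad[\mu]=(0,0;\,0,0;\,\mu).$$
Let $\mathcal P'$ be the convex hull of these points. Let $\psi'_j$ send $[p]$ to the point $[\psi_j(p)-p]$ of the second block, and send every $[b]$ and every $[\mu]$ to the $j$th vertex of the third block. This extends to an affine map of $\mathcal P'$ into itself. Let $\Phi'=\operatorname{conv}\{\psi'_j\}$, and assign to each $\phi\in\Phi$ a mixture of the $\psi'_j$ with the same weights as some representation of $\phi$.

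The losses are the vectors $(0,0;\,0,\ell;\,-y)$ with $\ell\in\mathcal L$ and $\|y\|_\infty\le2G$. The one-round regrets to $\psi'_j$ at $[p]$, $[b]$ and $[\mu]$ are, respectively,
$$g_j(p,\ell),\qquad\langle b,\ell\rangle+y_j,\qquad y_j-\langle\mu,y\rangle .$$
Playing only in the first block shows that $V_T(\mathcal I')\le V_T(\mathcal I)$.

For the reduction, suppose we receive $\theta_0[p]+\theta_1[b]+\theta_2[\mu]$. Let $z$ be a fixed point of $\psi_\mu$, and play $\bar p=\theta_0p+(1-\theta_0)z$. On seeing $\ell$, return the loss given by $\ell$ and $y=g(z,\ell)+G\mathbf 1$. The second and third regrets above are then at least $g_j(z,\ell)$, because $\langle b,\ell\rangle\ge-G$ and $\langle\mu,g(z,\ell)\rangle=0$. So the target's regret to $\psi'_j$ in this round is at least $g_j(\bar p,\ell)$. This proves (1), and with it $V_T(\mathcal I)\le V_T(\mathcal I')$. ∎

Enlarging this loss set by a ball of radius $1/T$ makes the target two-sided and changes its value at horizon $T$ by only $O(1)$. The horizon at which our lower bounds take effect must therefore depend on the target.
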